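# $(L_0,L_1)$–smoothness of Polynomial Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for gradient clipping, with or without variance reduction, rest on $(L_0,L_1)$–smoothness: the Hessian norm is at most an affine function of the gradient norm. Polynomials are the usual example, but the usual argument covers only one variable. We study the multivariate case. A polynomial that is bounded below admits some bound on its Hessian in terms of its gradient norm exactly when it grows superlinearly, modulo the directions along which it is constant. Every *convex* polynomial satisfies $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|^{4/3}$. It is $(L_0,L_1)$–smooth if it has at most two variables, or degree at most 14, or three variables and degree at most 22. The first and last conditions are sharp: we construct a strongly convex polynomial of degree 24 in three variables that is not $(L_0,L_1)$–smooth. For finite sums, the averaged condition used in variance reduction holds for all polynomial ridge losses that are bounded below, yet it can fail for two convex $(L_0,L_1)$–smooth polynomials.

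## 1 Introduction

We consider the finite-sum problem
$$\underset{\mathbf x\in\mathbb R^d}{\text{minimize}}\quad F(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x)\tag{1}$$
with polynomial components. Beyond degree two the Hessian of $F$ is unbounded. Zhang et al. (2020) proposed replacing a uniform bound by
$$\|\nabla^2F(\mathbf x)\|\le L_0+L_1\|\nabla F(\mathbf x)\|\quad\text{for all }\mathbf x.\tag{2}$$
Under an averaged form of (2), Reisizadeh, Li, Das and Jadbabaie (2023) show that SPIDER with a doubly clipped stepsize finds an $\epsilon$–stationary point with $\mathcal O(\sqrt n\,\epsilon^{-2}+n)$ gradient evaluations.

They motivate the assumption by stating that polynomials satisfy (2). In one variable this holds because $F''$ has lower degree than $F'$. In several variables it can fail: the gradient of $x^2y^2$ vanishes on both axes, where its Hessian is unbounded. That example relies on non-convex valleys, which suggests the following question.

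> *Which polynomials have their curvature controlled by their gradient? In particular, is every convex polynomial $(L_0,L_1)$–smooth?*

We characterize the polynomials that admit such control in any form. Convex polynomials always do, but the control need not be linear. The first failure occurs in three variables, and in three variables it first occurs at degree 24.

| Class of polynomials | Reference | $(L_0,L_1)$–smooth |
|---|---|---|
| One variable | Zhang et al. (2020) | always |
| Powers of the norm, phase retrieval | Chen et al. (2023) | always |
| Averages of ridge polynomials bounded below | **Theorem 4** | always |
| Convex, $d\le2$ or degree $\le14$ | **Theorem 2** | always |
| Convex, $d=3$, degree $\le22$ | **Theorem 2** | always |
| Convex, $d\ge3$, even degree $\ge24$ | **Theorem 3** | can fail |

*Table 1: Polynomial classes and condition (2).*

**Contributions.** Besides the results in Table 1, we give a growth criterion for general polynomials and a curvature exponent of $4/3$ for convex ones in every degree and dimension. As a consequence, with exact gradients, the doubly clipped stepsize can be tuned to descend everywhere on any convex polynomial, while ordinary clipping cannot. We also show that convex $(L_0,L_1)$–smooth polynomials are not closed under addition.

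**Notation.** Norms are Euclidean or spectral, and $g=1+\|\nabla F(\mathbf x)\|$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ independent of the point, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the polynomial and, in arguments along a sequence, on the sequence.

**Related work.**

**Examples of relaxed smoothness.** The closest positive results we know are the first two rows of Table 1. Gorbunov et al. (2024) and Vankov et al. (2024) give explicit constants for powers of the norm. Li et al. (2023) and Tyurin (2025) allow a general function of the gradient norm in (2). Condition (2) is known to fail for small neural networks (Patel et al., 2022; Tyurin, 2025) and for a strongly convex non-polynomial function (Lobanov, 2026). It is also known not to be preserved by sums of general functions; see Liang and Luo (2026).

**Geometry of polynomials.** Several of our tools are classical. Lemma 1 follows Bruna, Nagel and Wainger (1988), and Lemma 2 is a version at infinity of the normal form of Schulz (1991). Slot et al. (2025) prove a related structure theorem for convex polynomials. The parity argument in Lemma 4 is standard for non-negative polynomials (Reznick, 1978). The main step of Theorem 1 adapts Hörmander's (1955) treatment of complete polynomials.

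## 2 Preliminaries

### 2.1 $(L_0,L_1)$–smoothness

**Definition 1.** A polynomial is *$(L_0,L_1)$–smooth* if (2) holds for some constants, that is, if $\|\nabla^2F\|\lesssim g$.

Variance reduction uses a stronger condition, Assumption 1(ii) of Reisizadeh et al. (2023).

**Definition 2.** The sum (1) is *averaged $(L_0,L_1)$–smooth* if, for some constants and all $\|\mathbf x-\mathbf y\|\le1/L_1$,
$$\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y)\|^2\Big)^{1/2}\le\big(L_0+L_1\|\nabla F(\mathbf x)\|\big)\|\mathbf x-\mathbf y\|.$$

**Proposition 1.** *Averaged smoothness implies (2). Conversely, it holds whenever $\max_i\|\nabla^2f_i\|\lesssim g$.*

The proof is in Appendix E.

### 2.2 Gradient clipping

Given a gradient estimate $\mathbf v$, a clipped method moves from $\mathbf x$ to $\mathbf x-\eta\mathbf v$. For positive parameters $\gamma_i$, the *singly* and *doubly clipped* stepsizes are
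$$\eta=\min\Big\{\gamma_0,\frac{\gamma_1}{\|\mathbf v\|}\Big\}\qquad\text{and}\qquad\eta=\min\Big\{\gamma_0,\frac{\gamma_1}{\|\mathbf v\|},\frac{\gamma_2}{\|\mathbf v\|^2}\Big\}.$$
Under (2), the first already gives descent for exact gradients and small parameters. Reisizadeh et al. introduced the second to control the error of the SPIDER estimate.

## 3 Main Results

### 3.1 General polynomials

Let $N=\{\mathbf v:\nabla^2F(\mathbf x)\mathbf v=0\text{ for all }\mathbf x\}$. The gradient and Hessian are invariant under translations in $N$. If $F$ is bounded below, then so is $F$ itself, because $\partial_{\mathbf v}F$ is constant for $\mathbf v\in N$ and must vanish.

**Theorem 1 (Growth criterion).** *For a polynomial $F$, the following are equivalent.*

*(a) $\|\nabla^2F\|\le\ell(\|\nabla F\|)$ for some non-decreasing $\ell:[0,\infty)\to(0,\infty)$.*

*(b) $\|\nabla^2F\|\lesssim g^\rho$ for some finite $\rho\ge0$.*

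*(c) $\|\nabla F(\mathbf x)\|\to\infty$ as $\operatorname{dist}(\mathbf x,N)\to\infty$.*

*If $F$ is bounded below, they are also equivalent to:*

*(d) $F(\mathbf x)/\operatorname{dist}(\mathbf x,N)\to\infty$ as $\operatorname{dist}(\mathbf x,N)\to\infty$.*

*Proof.* See Appendix C. ∎

In particular, an $(L_0,L_1)$–smooth polynomial that is bounded below attains its minimum, and its sublevel sets are compact modulo $N$.

### 3.2 Convex polynomials

**Theorem 2 (Convex setting).** *Every convex polynomial satisfies $\|\nabla^2F\|\lesssim g^{4/3}$. It is $(L_0,L_1)$–smooth in each of these cases:*

*(i) $d\le2$;*

*(ii) $\deg F\le14$;*

*(iii) $d=3$ and $\deg F\le22$.*

*Proof.* See Appendix A. ∎

**Proof sketch.** In suitable coordinates $F$ is comparable at infinity to $\sum_ix_i^{m_i}$. This yields (2) when the largest $m_i$ is at most twice the smallest. Otherwise, a mixed monomial might create curvature that the gradient does not detect. Convexity confines such monomials to the convex hull of certain even exponents, and in the stated cases this hull has no harmful lattice point.

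**Lower bounds.** At degree 24 the monomial $x^6z^6$ becomes available alongside $y^{10}$ and $z^8$. It makes room for the harmful monomial $x^2y^4z^4$.

**Theorem 3 (Degree 24).** *There are $\delta_1,\dots,\delta_4>0$ such that*
$$F=x^{24}+y^{10}+z^8+x^2+y^2+z^2+\delta_1x^6z^6+\delta_2x^4y^8+\delta_3y^2z^6+\delta_4x^2y^4z^4\tag{3}$$
*is strongly convex. Along $(0,t^7,t^9)$ with $t\to\infty$, it has $\|\nabla F\|\asymp t^{63}$ and $\|\nabla^2F\|\gtrsim t^{64}$. Hence it is not $(L_0,L_1)$–smooth.*

*Proof.* See Appendix B. ∎

Adding an even power of $x$ and squares of new variables gives the last row of Table 1. No polynomial of odd degree above one is convex, so 24 is the exact threshold in three variables. The two theorems also separate the stepsizes of Section 2.2.

**Corollary 1.** *Let $\mathbf v=\nabla F(\mathbf x)$. For every convex polynomial there are parameters for which the doubly clipped step lowers $F$ by at least $\eta\|\mathbf v\|^2/2$ at every point. For the polynomial (3) and any parameters, the singly clipped step increases $F$ at some points.*

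*Proof.* See Appendix B. ∎

### 3.3 Finite-sum setting

**Theorem 4 (Finite-sum setting).** *Consider (1) with polynomial components.*

*(i) If every $f_i$ is convex, the sum is averaged $(L_0,L_1)$–smooth exactly when $F$ is $(L_0,L_1)$–smooth.*

*(ii) If $f_i(\mathbf x)=p_i(\langle\mathbf a_i,\mathbf x\rangle)$ with every $p_i$ bounded below, the sum is averaged $(L_0,L_1)$–smooth.*

*(iii) There are two convex $(L_0,L_1)$–smooth polynomials on $\mathbb R^3$ whose average is not $(L_0,L_1)$–smooth.*

*Proof.* See Appendix D. ∎

The hypothesis of the finite-sum SPIDER guarantee therefore holds for convex components in all three cases of Theorem 2. It also holds for the ridge losses in (ii), which may be non-convex and of different degrees.

## 4 Examples

**The Rosenbrock function.** For $(1-x)^2+100(y-x^2)^2$ we have $N=\{0\}$, and the ratio in Theorem 1(d) stays bounded along $(t,t^2)$. So no function $\ell$ as in Theorem 1(a) exists, although the objective is coercive.

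**Layered models.** Suppose a non-negative polynomial loss depends on some hidden weights, but is independent of them when the output layer is zero. Then it is constant on a line whose direction lies outside $N$, and again no $\ell$ exists. This covers the factorization loss $\|UV^\top-M\|_F^2$ and networks with polynomial activations and losses.

**Recognition is NP-hard.** For $\mathbf a\in\mathbb Z^d$ with $d\ge2$, let $F=\langle\mathbf a,\mathbf x\rangle^4+\sum_{i\ge2}(x_i^2-x_1^2)^2$. If no sign vector is orthogonal to $\mathbf a$, then $F$ is a positive definite form. Euler's identity gives $\|\nabla F\|\gtrsim\|\mathbf x\|^3$, so (2) holds. If a sign vector $\mathbf s$ is orthogonal to $\mathbf a$, then $F(t\mathbf s)=0$ while $F(\mathbf e_1+t\mathbf s)$ is unbounded, so Theorem 1(d) fails. Deciding $(L_0,L_1)$–smoothness of quartics is thus at least as hard as PARTITION.

## 5 Conclusion

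Convexity bounds the curvature of a polynomial by a fixed sub-quadratic power of its gradient norm, but not always by the first power. We found the smallest dimension in which linear control fails and the smallest degree in that dimension. For $d\ge4$, our results place the smallest degree between 16 and 24 without determining it. The best universal exponent lies between $64/63$ and $4/3$. We have also only proved that $L_0$ and $L_1$ exist; estimating them remains open.

# Appendices

## A Proof of Theorem 2

We use five lemmas, all proved in Appendix E. Call a polynomial *centered* if it is convex, non-negative and zero at the origin.

**Lemma 1.** *Let $E$ be centered. With constants depending only on a bound for its degree:*

*(a) every coefficient of $t\mapsto E(t\mathbf v)$ has absolute value $\lesssim E(\mathbf v)$;*

*(b) $E(s\mathbf u+t\mathbf v)\lesssim E(\mathbf u)+E(\mathbf v)$ for $|s|,|t|\le1$;*

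*(c) $\mathbf v^\top\nabla^2E(\mathbf u)\mathbf v\lesssim E(\mathbf u)+E(\mathbf v)$;*

*(d) if $E(\mathbf v)=0$, then $E$ is invariant under translations along $\mathbf v$.*

**Lemma 2 (Normal form).** *After subtracting an affine function and making an invertible linear change of variables, a convex polynomial of degree $m$ becomes the sum of a convex quadratic form and a centered polynomial $F$ in separate variables. There are even integers $4\le m_i\le m$ such that every monomial $\mathbf x^\alpha$ of $F$ has weight $\sum_i\alpha_i/m_i\le1$, and*
$$1+F\asymp R:=1+\sum_ix_i^{m_i}.$$

It suffices to prove the theorem for this $F$. We call $m_i$ the *order* of $x_i$ and put $c=\min_im_i$. Convexity gives $F\le\langle\nabla F,\mathbf x\rangle\lesssim gR^{1/c}$. Together with the weight bound, this yields
$$R^{1-1/c}\lesssim g,\qquad\partial_i^2F\lesssim R^{1-2/m_i}.\tag{4}$$
The Hessian is positive semidefinite, so only its diagonal entries need bounding.

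For a split of the variables into $(\mathbf u,\mathbf w)$, define the *slice*
$$E_{\mathbf w}(\mathbf u)=F(\mathbf u,\mathbf w)-F(0,\mathbf w)-\langle\nabla_{\mathbf u}F(0,\mathbf w),\mathbf u\rangle.$$
It is centered and consists of the monomials of degree at least two in $\mathbf u$. By convexity,
$$E_{\mathbf w}(\mathbf u)\le\big(g+\|\nabla_{\mathbf u}F(0,\mathbf w)\|\big)\|\mathbf u\|.\tag{5}$$

**Lemma 3.** *Let $r\ge1$, possibly depending on the point $(\mathbf u,\mathbf w)$.*

*(a) $r^2\|\nabla_{\mathbf u}^2F\|\lesssim E_{\mathbf w}(\mathbf u)+\max_{\|\mathbf v\|\le r}E_{\mathbf w}(\mathbf v)$.*

*(b) If $u$ is a single variable and $r^j|\mathbf w^\alpha|\lesssim gr^2$ for every monomial $u^j\mathbf w^\alpha$ of $F$ with $j\ge1$, then $\partial_u^2F\lesssim g$.*

Now split the variables into three groups $(\mathbf x,\mathbf y,\mathbf z)$. An *exponent* of $F$ is the triple $(j,k,l)$ of degrees of one of its monomials in these groups. It is *even* if all three entries are even. It is *pure* if it is even and exactly one of $j,k$ is non-zero.

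**Lemma 4.** *(a) Every exponent with $j\ge2$ is a convex combination of even exponents with $j\ge2$. (b) Every exponent with $j+k\ge2$ is a convex combination of pure exponents.*

If $j\ge1$, the combination in (b) must use a pure exponent with $k=0$. We use this to obtain strict inequalities.

**Lemma 5.** *Let $E_\nu(s,t)$ be centered polynomials of bounded degree with $E_\nu(0,1)=1$ and $E_\nu(1,1)\to0$. Then a subsequence converges coefficientwise to $\phi(t-s)$, where $\deg\phi\ge2$ and $\phi(-1)>0$.*

### A.1 The exponent $4/3$ and case (i)

Since $c\ge4$, (4) gives $\|\nabla^2F\|\lesssim R\lesssim g^{4/3}$. It also settles the case of one variable.

In two variables $(x,z)$, let $z$ have order $c$. Then (4) gives $\partial_z^2F\lesssim g$ and $|z|^{c-1}\lesssim g$. A monomial $x^jz^l$ with $j\ge1$ has $l\le c-1$, so Lemma 3(b) with $r=1$ gives $\partial_x^2F\lesssim g$.

### A.2 Case (ii)

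Let $\mathbf z$, $\mathbf y$ and $\mathbf x$ collect the variables of order 4, order 6 and order at least 8, respectively. Groups may be empty. Every exponent satisfies $j/14+k/6+l/4\le1$. By (4),
$$\|\mathbf z\|\lesssim g^{1/3},\qquad\|\mathbf x\|\lesssim g^{1/6},$$
and the diagonal Hessian entries for $\mathbf y$ and $\mathbf z$ are $\lesssim R^{2/3}\lesssim g$.

Pure exponents satisfy $k+2l\le6$, and those with $k=0$ satisfy $2l\le4$. By Lemma 4(b), every exponent with $j+k\ge2$ has
$$k+2l\le6,\qquad\text{and}\qquad k+2l\le5\ \text{ if }j\ge1.\tag{6}$$

We claim that $\|\mathbf y\|^5\lesssim g$. Otherwise, take a sequence with $\|\mathbf y\|^5/g\to\infty$. Along it, $\|\mathbf x\|=o(\|\mathbf y\|)$ and $\|\mathbf z\|=o(\|\mathbf y\|^2)$. By (6),
$$E_{\mathbf z}(0,t\mathbf y)=t^6P(\mathbf y)+o(\|\mathbf y\|^6),$$
where $P$ is the positive definite sextic part of $F(0,\mathbf y,0)$. Also $\|\nabla_{\mathbf x,\mathbf y}F(0,0,\mathbf z)\|\lesssim1+\|\mathbf z\|^3\lesssim g$, so (5) gives $E_{\mathbf z}(\mathbf x,\mathbf y)=o(\|\mathbf y\|^6)$.

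Lemma 5 shows that a subsequence of $E_{\mathbf z}(s\mathbf x,t\mathbf y)/E_{\mathbf z}(0,\mathbf y)$ converges to $(t-s)^6$. But the coefficient of $st^5$ comes only from the exponent $(1,5,0)$, so it is $\mathcal O(\|\mathbf x\|/\|\mathbf y\|)\to0$. This contradiction proves the claim.

Now take the slice $E_{\mathbf y,\mathbf z}(\mathbf x)$. An exponent with $j=1$ either has $k=0$ and $l\le3$, or satisfies (6). In both cases $k/5+l/3\le1$. Hence $\|\nabla_{\mathbf x}F(0,\mathbf y,\mathbf z)\|\lesssim g$, and (5) gives $E_{\mathbf y,\mathbf z}(\mathbf x)\lesssim g^{7/6}$.

By (6) and the weight bound, each even exponent with $j\ge2$ is entrywise at most one of
$$(14,0,0),\quad(8,2,0),\quad(4,4,0),\quad(6,0,2).$$
All four satisfy $j/12+k/5+l/3\le7/6$. By Lemma 4(a), so does every exponent with $j\ge2$. Thus $E_{\mathbf y,\mathbf z}(\mathbf v)\lesssim g^{7/6}$ for $\|\mathbf v\|\le r=g^{1/12}$, and Lemma 3(a) gives $\|\nabla_{\mathbf x}^2F\|\lesssim g$.

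### A.3 Case (iii)

By case (i), we may assume that the normal form has three variables $x,y,z$, of orders $22\ge a\ge b\ge c\ge4$. If $a\le2c$, then (4) suffices. So let $a\ge2c+2$, which forces $c\le10$.

We always have $\partial_z^2F\lesssim g$ and $|z|^{c-1}\lesssim g$. Suppose that $(\partial_x^2F+\partial_y^2F)/g\to\infty$ along a sequence. We pass to subsequences freely.

**Step 1: we may assume $|y|\to\infty$ and $x=o(y)$.** Put $\tau=\|(x,y)\|$. Every monomial involving $x$ or $y$ has $l\le c-1$. Therefore
$$E_z(x,y)\lesssim g\tau,\qquad\text{and}\qquad E_z\lesssim g\ \text{ on bounded sets.}\tag{7}$$
Lemma 3(a) with $r=1$ shows that $\tau\to\infty$.

Suppose $c\ge6$. The weight bound limits $j+k$ for a pure exponent as follows.

| | $l=0$ | $l=2$ | $l=4$ | $l=6$ | $l=8$ |
|---|---|---|---|---|---|
| $c=6$ | 22 | 14 | 6 | | |
| $c=8$ | 22 | 16 | 10 | 4 | |
| $c=10$ | 22 | 16 | 12 | 8 | 4 |

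*Table 2: The largest even integer not exceeding $22(1-l/c)$.*

Every entry satisfies $(j+k)/20+l/(c-1)\le11/10$. By Lemma 4(b), so does every exponent of $E_z$. Lemma 3(a) with $r=g^{1/20}$ gives
$$\partial_x^2F+\partial_y^2F\lesssim g\,(1+\tau g^{-1/10}),$$
so $\tau g^{-1/10}\to\infty$. Since $R\lesssim g^{6/5}$, any variable of order at least 12 is $\mathcal O(g^{1/10})$. As $a\ge14$, we conclude that $x=o(y)$ and $b\le10$.

Suppose $c=4$. If $x/y$ does not tend to zero, we may assume that $y/x$ has a finite limit $\theta$. Replacing $y$ by $y-\theta x$ preserves the normal form because $a\ge b$, and it makes $y=o(x)$. We then exchange the names of $x$ and $y$, and of $a$ and $b$. The inequality $a\ge b$ is not used again.

**Step 2: $E_z(0,y)\lesssim g|y|$.** Otherwise we may assume that $H=E_z(0,y)$ satisfies $H/(g|y|)\to\infty$. Then $E_z(x,y)=o(H)$ by (7), while $H\lesssim R$.

If $z^c=o(R)$, the monomials of $F$ outside $E_z$ are $o(R)$. Then $E_z(x,y)\asymp R$, which is impossible. Hence $|z|\asymp R^{1/c}\gtrsim|y|$.

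Apply Lemma 5 to $E_z(sx,ty)/H$, and let $e=\deg\phi$. Since $\phi(-1)>0$, we have $E_z(x,0)\asymp H$, so (7) forces $|x|\to\infty$. The coefficients of $t^e$ and $st^{e-1}$ in $\phi(t-s)$ are non-zero. Thus
$$|A(z)y^e|\asymp H\asymp|B(z)xy^{e-1}|$$
for two fixed non-zero polynomials $A$ and $B$. It follows that $|x/y|\asymp|z|^{\deg A-\deg B}$. This exponent is an integer, and it is negative because $x=o(y)$. So $|x|\lesssim|y/z|\lesssim1$, a contradiction.

Lemma 1(c) now gives $y^2\partial_y^2F\lesssim g|y|$, so $\partial_y^2F\lesssim g$. Let $A_k(z)$ be the coefficient of $y^k$ in $F(0,y,z)$. Lemma 1(a) gives
$$|A_k(z)|\,|y|^{k-1}\lesssim g\quad(k\ge2),\qquad\text{and in particular}\qquad|y|^{b-1}\lesssim g.\tag{8}$$

**Step 3: $\partial_x^2F\lesssim g$.** By Lemma 3(b), it is enough to find $r\ge1$ with
$$r^j|y|^k|z|^l\lesssim gr^2\tag{9}$$
for all exponents with $j\ge1$. For $(1,0,l)$ and $(1,k,0)$, any $r\ge1$ works, since $l\le c-1$ and $k\le b-1$. The remaining exponents have $j+k\ge2$ and $j+l\ge2$. Lemma 4(b) applies to them both as stated and with $y$ and $z$ exchanged. By Step 1, five cases remain.

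*Case $c=4$.* Let $\beta$ be the largest even $k\ge2$ for which $y^kz^2$ occurs in $F$, or let $\beta=2$ if there is none. Then $|y|^{\beta-1}z^2\lesssim g$. For $\beta=2$ this follows from $|y|,|z|\lesssim g^{1/3}$. Otherwise it follows from (8) and $z^2\lesssim1+|A_\beta(z)|$.

Pure exponents satisfy $l\le2$ and $k+\frac{b-\beta}2l\le b$, the latter strictly when $k=0$. Since $(b-\beta)/2$ is an integer, our exponents satisfy $l\le2$ and $k\le b-1-\frac{b-\beta}2l$. Hence
$$|y|^k|z|^l\le\big(|y|^{b-1}\big)^{1-l/2}\big(|y|^{\beta-1}z^2\big)^{l/2}\lesssim g,$$
and $r=1$ works.

*Case $b=c$.* The weight bound gives $k+l\le c-1$, and $r=1$ works.

*Case $(b,c)=(10,6)$.* Pure exponents satisfy $k+2l\le10$, strictly when $k=0$. So $k+2l\le9$, which gives $k/9+l/5\le1$. Again $r=1$ works.

In the last two cases $b=c+2$. An even exponent $(j,k,0)$ with $j\ge2$ has $k\le c$. An even exponent $(0,k,l)$ with $l\ge2$ has $k+l<b$, hence $k+l\le c$. Lemma 4(b), with $y$ and $z$ exchanged, therefore gives
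$$k+l\le c.\tag{10}$$

*Case $(b,c)=(8,6)$.* The pure exponents with $k=0$ are limited by Table 2. The others are at most $(0,8,0)$, $(0,4,2)$ or $(0,2,4)$. All satisfy $\frac23j+2k+3l\le16$, so our exponents do too. Doubling and adding (10) gives $\frac43j+5k+7l\le38$, hence
$$j+5k+7l\le37.$$
With $r=g^{1/35}$ we have $|y|\lesssim r^5$ and $|z|\lesssim r^7$, so (9) holds.

*Case $(b,c)=(10,8)$.* The pure exponents with $k=0$ are limited by Table 2. The others are at most $(0,10,0)$, $(0,6,2)$, $(0,4,4)$ or $(0,2,6)$. All satisfy $j+3k+4l\le30$, strictly when $k=0$. So our exponents satisfy $j+3k+4l\le29$, and by (10),
$$j+7k+9l=2(j+3k+4l)+(k+l)-j\le65.$$
With $r=g^{1/63}$ we have $|y|\lesssim r^7$ and $|z|\lesssim r^9$, so (9) holds.

In every case $\partial_x^2F+\partial_y^2F\lesssim g$, contrary to the choice of the sequence. ∎

## B Proofs of Theorem 3 and Corollary 1

Let $G$ be a positive combination of monomials with even exponents, and let $h_i$ be the sum of those monomials that contain $x_i$. Call $G$ *diagonally convex* if $\nabla^2G\succeq\kappa\operatorname{diag}(h_i/x_i^2)$ for some $\kappa>0$.

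**Lemma 6.** *Let $G$ be diagonally convex and let $M$ be a monomial with even exponents. Suppose $M\lesssim h_i+h_j$ for every two distinct variables $x_i,x_j$ of $M$. Then $G+\delta M$ is diagonally convex for all small $\delta>0$.*

*Proof of Theorem 3.* The polynomial $x^{24}+y^{10}+z^8+x^2+y^2+z^2$ is diagonally convex. The weighted AM–GM inequality gives
$$x^6z^6\le x^{24}+z^8,\qquad x^4y^8\le x^{20}+y^{10},\qquad y^2z^6\le y^8+z^8.$$
Since $x^{20}\le x^2+x^{24}$ and $y^8\le y^2+y^{10}$, Lemma 6 lets us add these three monomials in turn. Next,
$$x^2y^4z^4=\big(x^6z^6\cdot y^2z^6\cdot y^{10}\big)^{1/3}=\big(x^4y^8\cdot z^8\big)^{1/2}.$$
The first identity bounds this monomial by $h_x+h_y$. The second bounds it by $h_x+h_z$ and by $h_y+h_z$. So it can be added too. The result is strongly convex because $h_i/x_i^2\ge1$.

At $(0,t^7,t^9)$ we have
$$\partial_xF=0,\qquad\partial_yF=10t^{63}+\mathcal O(t^{61}),\qquad\partial_zF=8t^{63}+\mathcal O(t^{59}),$$
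whereas $\partial_x^2F=2+2\delta_4t^{64}$. ∎

*Proof of Corollary 1.* By Theorem 2, $\|\nabla^2F\|\le Cg^2$ for some $C>0$. Take $\gamma_0=\gamma_2=1/(32C)$, and let $g_0=1+\|\mathbf v\|$. Then $\eta g_0^2\le1/(8C)$. As long as $g\le2g_0$ along the step, the gradient moves by at most $4Cg_0^2\eta\|\mathbf v\|\le\|\mathbf v\|/2$. So $g$ never reaches $2g_0$, and $F$ falls by at least $\eta\|\mathbf v\|^2/2$.

For (3), start at $(1/t,t^7,t^9)$ with $t$ large. All three partial derivatives are $\asymp t^{63}$. The singly clipped step has length $\gamma_1$ and ends with $|x|\asymp1$. The monomial $x^2y^4z^4$ rises from $t^{62}$ to order $t^{64}$, while every other monomial changes by $\mathcal O(t^{63})$. ∎

## C Proof of Theorem 1

We use two standard facts (Bochnak et al., 1998). A real semialgebraic function on a half-line is eventually polynomially bounded and differentiable, with monotone derivative. An unbounded semialgebraic set contains a semialgebraic curve $\gamma$ with $\|\gamma(t)\|=t$ for large $t$.

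**(a) ⇒ (c).** Suppose $\|\nabla F(\mathbf x_\nu)\|\le G$ along a sequence. By (a), $\|\nabla F\|\le G+1$ on the ball of radius $1/\ell(G+1)$ about each $\mathbf x_\nu$. Norms on polynomials of bounded degree are equivalent, so every partial derivative of $F$ of positive order is bounded along the sequence.

Let $W$ be the subspace of vectors $\mathbf a$ for which $\langle\mathbf a,\mathbf x_\nu\rangle$ is bounded. Use coordinates $(\mathbf u,\mathbf w)\in W^\perp\times W$, so that $\mathbf w_\nu$ is bounded.

Suppose some partial derivative of positive order depends on $\mathbf u$, and let $p$ be one of least degree. The first derivatives of $p$ do not depend on $\mathbf u$. Therefore $p=\langle\mathbf a,\mathbf u\rangle+q(\mathbf w)$ for a constant non-zero $\mathbf a\in W^\perp$. Both $p$ and $q$ are bounded along the sequence, which gives $\mathbf a\in W$, a contradiction.

Thus $\nabla F$ does not depend on $\mathbf u$. So $W^\perp\subseteq N$, and $\operatorname{dist}(\mathbf x_\nu,N)\le\|\mathbf w_\nu\|$ is bounded.

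**(c) ⇒ (b) ⇒ (a).** By (c), the set $\{g\le s\}$ is compact modulo $N$. The supremum of $\|\nabla^2F\|$ over this set is a finite, non-decreasing semialgebraic function of $s$. It is therefore polynomially bounded, which is (b). Clearly (b) implies (a).

Now let $F$ be bounded below. Restricting to $N^\perp$, we may assume $N=\{0\}$.

**(c) ⇒ (d).** For $\mathbf x\ne0$, put $\Delta=F(\mathbf x)-\inf F+1$. Let $\mathbf y$ minimize $F(\mathbf y)+4\Delta\|\mathbf y-\mathbf x\|^2/\|\mathbf x\|^2$. Comparison with $\mathbf x$ gives $\|\mathbf y-\mathbf x\|\le\|\mathbf x\|/2$, and stationarity gives $\|\nabla F(\mathbf y)\|\le4\Delta/\|\mathbf x\|$. As $\|\mathbf x\|\to\infty$, also $\|\mathbf y\|\to\infty$, so $\Delta/\|\mathbf x\|\to\infty$.

**(d) ⇒ (c).** If some set $\{g\le s\}$ is unbounded, take a curve $\gamma$ in it as above. Its coordinates are $\mathcal O(t)$ with eventually monotone derivatives, so $\gamma'$ is eventually bounded. Then $F(\gamma(t))=\mathcal O(t)$, contradicting (d). ∎

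## D Proof of Theorem 4

**(i)** Convexity gives $0\preceq\nabla^2f_i\preceq n\nabla^2F$. Apply Proposition 1.

**(ii)** Discard the constant components and restrict to the span of the remaining $\mathbf a_i$. The matrix $A$ with rows $\mathbf a_i^\top$ then has full column rank. A theorem of Stewart (1989) and Todd (1990), going back to Dikin, states that
$$\chi=\sup_D\|(A^\top DA)^{-1}A^\top D\|<\infty,$$
where $D$ ranges over the positive definite diagonal matrices.

Each remaining $p_i$ has even degree and a positive leading coefficient. Hence $p_i'(t)=d_i(t)t+e_i(t)$ with $d_i>0$ and $e_i$ bounded: take $d_i=p_i'(t)/t$ for large $|t|$, and $d_i=1$ otherwise. At any point, this gives $n\nabla F=A^\top DA\mathbf x+A^\top\mathbf e$. Therefore
$$\|DA\mathbf x\|\le\chi\|A^\top DA\mathbf x\|\lesssim g,$$
and so $|p_i'(\langle\mathbf a_i,\mathbf x\rangle)|\lesssim g$ for every $i$. Since $|p_i''|\lesssim1+|p_i'|$, Proposition 1 applies.

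**(iii)** We have $x^4y^6\le x^{16}+y^8$, $y^2z^4\le y^6+z^6$ and $x^2y^4z^2=(x^4y^6\cdot y^2z^4)^{1/2}$. By Lemma 6, there are $\delta_i>0$ for which
$$G=x^{16}+y^8+z^6+x^2+y^2+z^2+\delta_1x^4y^6+\delta_2y^2z^4+\delta_3x^2y^4z^2$$
is diagonally convex.

Let $M=xy^3z^3$. Since $M^2=x^2y^4z^2\cdot y^2z^4$, we have $M^2\le h_ih_j$ for every pair of variables except $(x,x)$. Also $\partial_x^2M=0$. Thus $|\partial_i\partial_jM|\lesssim\sqrt{h_ih_j}/|x_ix_j|$ for all $i,j$, and $f_1=G+\delta M$ is convex for small $\delta>0$. Put $f_2=x^{38}$. Both are $(L_0,L_1)$–smooth by Theorem 2.

Set $y=t^5$ and $z=t^7$, and let $x$ solve $\partial_x(f_1+f_2)=0$. With $\tilde G=G+x^{38}$, this means $|\partial_x\tilde G|=\delta t^{36}$. All monomials of $\tilde G$ have even exponents and positive coefficients. Hence $|x|\lesssim t^{36/37}$, and
$$\partial_x^2(f_1+f_2)=\partial_x^2\tilde G\ge|\partial_x\tilde G|/|x|\gtrsim t^{35+1/37}.$$
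Every mixed monomial is $\mathcal O(t^{38})$ at this point, so its derivatives in $y$ and $z$ are $\mathcal O(t^{33})$. The whole gradient is therefore $\mathcal O(t^{35})$, and (2) fails. ∎

## E Proofs of Deferred Lemmas

**Proposition 1.** The first claim follows from Jensen's inequality on letting $\mathbf y\to\mathbf x$. For the second, suppose $\max_i\|\nabla^2f_i\|\le Cg$. Then $\|\nabla^2F\|\le Cg$. By Grönwall's inequality, $g$ grows by a factor at most $e^{1/2}<2$ along a segment of length $1/(2C)$. Integrating $\nabla^2f_i$ along the segment gives Definition 2 with $L_0=L_1=2C$. ∎

**Lemma 1.** On $[0,1]$ we have $0\le E(t\mathbf v)\le E(\mathbf v)$, so (a) follows from equivalence of norms on polynomials of bounded degree. Part (b) follows from (a) and $E(s\mathbf u+t\mathbf v)\le\frac12E(2s\mathbf u)+\frac12E(2t\mathbf v)$. Equivalence of norms applied to $t\mapsto E(\mathbf u+t\mathbf v)$ then gives (c).

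If $E(\mathbf v)=0$, then $E(t\mathbf v)=0$ for all $t$ by (a). By (b), the polynomial $t\mapsto E(\mathbf u+t\mathbf v)$ is bounded on $\mathbb R$, hence constant. ∎

**Lemma 2.** Subtract the tangent plane at the origin, so that $F$ is centered. By Lemma 1(b), the sets $V_k=\{\mathbf v:F(t\mathbf v)=\mathcal O(|t|^k)\text{ as }|t|\to\infty\}$ are nested subspaces. They increase only at even $k$, since $F\ge0$. By Lemma 1(d), $F$ is invariant along $V_0$, and we drop these directions.

Choose a basis adapted to the $V_k$, and let $m_i$ be the degree of $F(t\mathbf e_i)$. Convexity gives $0\le F\lesssim R$. Under the dilation $x_i\mapsto t^{1/m_i}x_i$, the value of $F$ is thus $\mathcal O(t)$. So every monomial has weight at most one.

The weight-one part $P$ is the limit of these dilates divided by $t$, so it is centered. Its zero set is a subspace by Lemma 1(d). This subspace is invariant under the dilations, so it is spanned by vectors whose non-zero coordinates share a single order $k$. For any non-zero vector $\mathbf v$ of this kind, $P(\mathbf v)$ is the coefficient of $t^k$ in $F(t\mathbf v)$. That coefficient is non-zero because $\mathbf v\notin V_{k-1}$. Thus $P$ is positive definite, and $1+F\asymp R$.

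Finally, let $\mathbf q$ collect the variables of order two and $\mathbf w$ the rest. The weight bound gives
$$F=\mathbf q^\top A\mathbf q+\langle\mathbf q,\mathbf b(\mathbf w)\rangle+C(\mathbf w),\qquad A\succ0.$$
Since $\nabla_{\mathbf w}^2F\succeq0$ for all $\mathbf q$, the map $\mathbf b$ is affine. It is linear because $\nabla F(0)=0$. Completing the square separates a quadratic form from $C-\frac14\mathbf b^\top A^{-1}\mathbf b$. The latter is centered and has the same weight-one part as $C$. ∎

**Lemma 3.** Part (a) is Lemma 1(c) for $E_{\mathbf w}$. For (b), the hypothesis gives $|\partial_uF(0,\mathbf w)|\lesssim gr$ and $E_{\mathbf w}\lesssim gr^2$ on $[-r,r]$. If $|u|\le r$, apply (a). If $|u|>r$, Lemma 1(c) with $v=u$ and (5) give $u^2\partial_u^2F\lesssim gr|u|\le gu^2$. ∎

**Lemma 4.** For (b), the exponents with $j+k\ge2$ are those of $E_{\mathbf z}(\mathbf x,\mathbf y)$. A vertex $\alpha$ of their convex hull uniquely maximizes some linear functional $\theta$. As $t\to\infty$,
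$$t^{-\langle\theta,\alpha\rangle}E_{t^{\theta_3}\mathbf z}(t^{\theta_1}\mathbf x,t^{\theta_2}\mathbf y)$$
converges to the part $Q\ne0$ of $F$ with exponent $\alpha$. So $Q$ is non-negative and convex in $(\mathbf x,\mathbf y)$. Changing the sign of one group at a time shows that $\alpha$ is even.

If both $j$ and $k$ were positive, $Q$ would vanish when $\mathbf x=0$ and when $\mathbf y=0$. Convexity would then force $Q=0$. Hence $\alpha$ is pure. For (a), apply the same parity argument to $E_{\mathbf y,\mathbf z}(\mathbf x)$. ∎

**Lemma 5.** By Lemma 1(b), the $E_\nu$ are uniformly bounded near the origin. So a subsequence converges to a centered polynomial that vanishes at $(1,1)$. By Lemma 1(d), the limit has the form $\phi(t-s)$. Here $\phi$ is centered and $\phi(1)=1$, so $\deg\phi\ge2$. Lemma 1(d) also excludes $\phi(-1)=0$. ∎

**Lemma 6.** By continuity, it suffices to consider points with no zero coordinate. Write $M=\mathbf x^\alpha$ and $v_j=x_j\xi_j$, and let $S$ index the variables of $M$. Choose $i\in S$ with $h_i$ smallest at the given point. Then $M\lesssim h_j$ for all $j\in S\setminus\{i\}$. Since $\alpha_i(\alpha_i-1)\ge2$, Young's inequality gives
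$$\mathbf v^\top\nabla^2M\,\mathbf v=M\Big[\Big(\sum_j\alpha_j\xi_j\Big)^2-\sum_j\alpha_j\xi_j^2\Big]\ge M\xi_i^2-C\sum_{j\in S\setminus\{i\}}h_j\xi_j^2,$$
with $C>0$ independent of the point. For $0<\delta\le\kappa/(2C)$, it follows that
$$\mathbf v^\top\nabla^2(G+\delta M)\mathbf v\ge\frac\kappa2\sum_jh_j\xi_j^2+\delta M\xi_i^2\gtrsim\sum_jh_j\xi_j^2+M\sum_{j\in S}\xi_j^2.$$
This is diagonal convexity of $G+\delta M$. ∎
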